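# A Continuum of Universal Rates for Multiclass Learning with Bandit Feedback and Noisy Side Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Shaeiri, and Zhang (2025) showed that realizable multiclass learning with bandit feedback and countably many labels has three optimal universal rates: exponential, linear, and arbitrarily slow. They asked whether other kinds of feedback admit a similarly clean theory. We study the same problem when the exact bandit bit comes with a random side signal, whose law depends on the prediction and the true label.

We construct a single signal rule, with infinitely many possible signals, for which any amount of noise destroys the trichotomy. For every $\alpha\in(0,1]$ there is a class of Natarajan dimension one whose optimal rate is $1/n$ when the signal is clean, $n^{-\alpha}$ when the signal is replaced by noise with any fixed probability in $(0,1)$, and arbitrarily slow without the signal. The power law can be replaced by any rate $R$ such that $nR(n)$ is nondecreasing and $n^{\alpha}R(n)$ is nonincreasing for some $\alpha>0$.

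This range cannot be extended to subpolynomial rates. Under every side channel, a class either requires arbitrarily slow rates or is learnable at a polynomial rate whose exponent depends on the distribution. That dependence cannot be removed. Finally, signals from a finite set leave the original trichotomy unchanged.

**Keywords:** Universal Learning, Bandit Feedback, Multiclass Learning, Noisy Side Information

## 1. Introduction

Suppose that a clinic is learning which treatment suits which patient. Each patient receives one treatment, and the clinic sees whether it worked. The treatment also produces a laboratory reading, which may carry information about the treatment that would have worked. Occasionally the instrument fails and reports a meaningless value. How much can the readings speed up learning, and how much do the occasional failures cost?

Without the readings, this is multiclass learning with bandit feedback (Daniely, Sabato, Ben-David, and Shalev-Shwartz, 2011). Hanneke, Shaeiri, and Zhang (2025) analyzed it in the universal framework of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021), where constants may depend on the data distribution. They proved that every non-degenerate class has optimal rate $e^{-n}$, has optimal rate $1/n$, or requires arbitrarily slow rates. One cause of slow rates is specific to bandit feedback: an infinite *progressive Littlestone tree*, along which the number of possible labels keeps growing. Their paper closes by asking for a unified theory of other forms of feedback.

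There are two reasons to expect the three rates to survive noisy side information.

- Such feedback lies between bandit feedback and full supervision. At both ends, optimal universal rates follow the same pattern, up to a logarithmic factor in the result of Hanneke, Moran, and Zhang (2023) for full supervision.
- In binary classification with a VC class, random label noise of rate below $1/2$ preserves the rate $1/n$ up to logarithmic factors (Massart and Nédélec, 2006).

We show that the three rates do not survive, and we determine which regular rates take their place.

### 1.1. Overview of the Main Results

#### 1.1.1. Bandit Feedback with a Side Channel

Let $\mathcal X$ be a Polish space, $\mathcal Y$ a countable label space, and $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ a measurable concept class. For a distribution $P$ on $\mathcal X\times\mathcal Y$, write $\mathrm{er}_P(h)=P\{(x,y):h(x)\ne y\}$. We call $P$ *realizable* if $\inf_{c\in\mathcal C}\mathrm{er}_P(c)=0$.

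A *side channel* $\Phi$ assigns to each pair $(\hat y,y)\in\mathcal Y^2$ a distribution on a countable signal set $\mathcal S$. An *instance* is a tuple $\mathcal Q=(\mathcal X,\mathcal Y,\mathcal C,\Phi)$, which the learner knows. Each round $t=1,\dots,n$ has three steps.

1. An example $(x_t,y_t)\sim P$ is drawn independently, and the learner sees $x_t$.
2. The learner predicts $\hat y_t\in\mathcal Y$.
3. The learner sees $\mathbb 1\{\hat y_t\ne y_t\}$ and a fresh signal $s_t\sim\Phi(\hat y_t,y_t)$.

The learner then outputs a classifier $\hat h_n$, and we write $\mathcal E_n(P)=\mathbb E[\mathrm{er}_P(\hat h_n)]$. A constant signal gives bandit feedback, and the signal $s_t=y_t$ gives full supervision.

Our examples use a simple kind of channel. A *signal rule* consists of a function $\phi:\mathcal Y^2\to\mathcal S$ and noise distributions $\nu_{\hat y}$ on $\mathcal S$ that do not depend on the true label. At noise level $\eta\in[0,1]$, it defines the channel
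$$\Phi_\eta(\hat y,y)=(1-\eta)\,\delta_{\phi(\hat y,y)}+\eta\,\nu_{\hat y}.$$
The learner is not told which signals were corrupted. The bandit bit is always exact.

**Definition 1.** A *rate function* is a nonincreasing $R:(0,\infty)\to(0,1]$ that tends to zero. An instance

- is *learnable at rate $R$* if some learner has the following property: for each realizable $P$ there are $C,c>0$ with $\mathcal E_n(P)\le CR(cn)$ for all $n$;
- is *not learnable faster than $R$* if for each learner there are a realizable $P$ and $C,c>0$ with $\mathcal E_n(P)\ge CR(cn)$ for infinitely many $n$;
- has *optimal rate $R$* if both of these hold;
- *requires arbitrarily slow rates* if it is not learnable faster than $R$, for every rate function $R$;
- is *polynomially learnable* if some learner has the following property: for each realizable $P$ there are $C,\alpha>0$ with $\mathcal E_n(P)\le Cn^{-\alpha}$ for all $n$.

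**Definition 2.** A rate function $R$ is *regular* if $R(1)=1$ and, on $[1,\infty)$, the function $nR(n)$ is nondecreasing and $n^{\alpha}R(n)$ is nonincreasing for some $\alpha\in(0,1]$.

#### 1.1.2. Optimal Universal Learning Rates

Our first result shows that one feedback model can have a continuum of optimal rates.

**Theorem 3 (Every Regular Rate Occurs).** *There are spaces $\mathcal X,\mathcal Y$ and a signal rule with the following property. For every regular $R$, there is a countable class $\mathcal C_R$ of Natarajan dimension one such that $(\mathcal X,\mathcal Y,\mathcal C_R,\Phi_\eta)$*

- *has optimal rate $1/n$ if $\eta=0$;*
- *has optimal rate $R$ for every $\eta\in(0,1)$;*
- *requires arbitrarily slow rates if $\eta=1$.*

Every regular rate is at least polynomially fast. The second result shows that no construction can avoid this.

**Theorem 4 (Polynomial or Arbitrarily Slow).** *Every instance, with any side channel, satisfies exactly one of the following: it is polynomially learnable, or it requires arbitrarily slow rates. Moreover, an instance that is learnable at some rate function is polynomially learnable.*

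The third result shows that Theorem 3 needs an infinite signal set.

**Theorem 5 (Finite Signal Sets Do Not Help).** *If $\mathcal S$ is finite and $\mathcal C$ has an infinite progressive Littlestone tree, then the instance requires arbitrarily slow rates. Consequently, for finite $\mathcal S$, every non-degenerate class has the same optimal rate as under bandit feedback alone.*

**Remark 6.** In the second item of Theorem 3, the noise level affects only the constants. All hard distributions have the same marginal on $\mathcal X$, so knowing the marginal does not improve the rate.

### 1.2. Overview of the Techniques

#### 1.2.1. Lower Bounds

Consider the rate $n^{-1/2}$. A hidden region of mass $\epsilon$ carries labels that cannot be guessed. One kind of prediction asks for a *tag*. Inside the region it returns a valid tag, and outside it returns a blank. A second kind of prediction presents a tag. If the tag is valid and the current example is also in the region, the signal reveals the region and its labels.

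Without noise, every tag received is valid, so $O(1/\epsilon)$ rounds suffice. With noise, only an $O(\epsilon/\eta)$ fraction of the tags are valid, and the learner cannot tell which. It can test whether an example lies in the region, but this uses up the only prediction allowed on that example. Each attempt therefore succeeds with probability $O(\epsilon^2/\eta)$.

For other rates, the learner may present several lists of $M$ tags each. Every list must contain a valid tag, and the attempt is then accepted with probability $1/G(M)$. The choice of $G$ sets the rate. We place such regions at infinitely many scales, following the method of Antos and Lugosi (1996) and Bousquet et al. (2021).

#### 1.2.2. The Matching Upper Bound

Lists of length about $1/\epsilon$ attain the success probability allowed by the lower bound. We run trials at all dyadic scales and repeat the cheaper ones more often, which avoids logarithmic losses.

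#### 1.2.3. The Polynomial Upper Bound

Suppose that a learner achieves some rate. The Baire category theorem shows that one fixed number of rounds suffices for weak learning of every reweighting of $P$, after mixing with a fixed distribution. We may be unable to sample from a reweighting. However, a short run on $P$ itself produces a good classifier for it with polynomially small probability. Many short runs thus contain all the classifiers that boosting needs, and the bandit bit lets us select a good vote among them.

### 1.3. Examples

For the usual scale of rates, the theorems give a complete answer.

**Corollary 7.** *Let $R$ be a rate function equal to $n^{-a}(\log n)^b$ for large $n$. Then $R$ is the optimal rate of some non-degenerate instance if and only if $0<a<1$, or $a=1$ and $b\ge0$.*

**Proof.** In the listed cases, $R(n_0n)/R(n_0)$, for $n\ge1$, is regular when $n_0$ is large. Definition 1 is unaffected by this rescaling, so Theorem 3 applies.

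In the other cases, either $a=0$ or $nR(n)\to0$. Suppose that an instance is learnable at rate $R$. If $a=0$, it is polynomially learnable by Theorem 4. If $nR(n)\to0$, then by Fact 9 the class has no infinite multiclass Littlestone tree and is learnable at rate $e^{-n}$. Either way, some learner has $\mathcal E_n(P)=o(R(cn))$ for all realizable $P$ and all $c>0$. Hence $R$ is not optimal. ∎

The next example, proved in Appendix D, shows that the conclusion of Theorem 4 is sharp.

**Proposition 8.** *For the signal rule of Theorem 3, there is a countable class that, for every $\eta\in(0,1)$, is polynomially learnable under $\Phi_\eta$ but is not learnable at rate $n^{-\alpha}$ for any fixed $\alpha>0$.*

### 1.4. Uniform Rates vs. Universal Rates

Our upper bound for $\mathcal C_R$ has constants independent of $P$, and Lemma 12 gives a lower bound at every sample size. Thus, for $\eta\in(0,1)$, the minimax expected error of $\mathcal C_R$ is also $\Theta(R(n))$. The continuum appears in the uniform framework as well, and distribution-dependent constants do not remove it.

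### 1.5. Conclusion, Discussion, and Future Directions

No finite list of rates describes all feedback between bandit feedback and full supervision. A side channel can improve an arbitrarily slow class to any regular rate, but never to a subpolynomial optimal rate.

Our signal rule is designed for this purpose, and its intermediate rates rely on noise. We do not claim that they arise in the particular feedback models listed by Hanneke, Shaeiri, and Zhang (2025). A natural next step is a combinatorial description of the optimal exponent for a given class and channel.

### 1.6. Organization

Appendix A reviews related work. Appendix B contains the preliminaries and the construction. Appendix C proves the lower bounds. Appendix D proves the matching upper bound, Theorem 3, and Proposition 8. Appendix E proves Theorem 4.

## Appendix A. Related Work

**Universal Learning.** The closest work is that of Hanneke, Shaeiri, and Zhang (2025), whose model is the case of a constant signal. Hanneke and Moran (2026) found four rates for agnostic binary classification. Attias et al. (2024) found infinitely many rates for regression with the absolute loss. Our examples keep the 0–1 loss and realizable data, so their intermediate rates come from the feedback alone.

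**PAC Learning with Partial Feedback.** Hanneke, Meng, Moran, and Shaeiri (2026) determined the sample complexity of bandit feedback up to logarithmic factors. Hutton, Melrod, and Shao (2026) gave upper and lower bounds for binary queries about subsets of labels. Both papers treat finitely many labels and noiseless feedback, and their bounds are essentially linear in $1/\epsilon$. In our examples, the dependence can be any power $\epsilon^{-1/\alpha}$ with $0<\alpha\le1$.

**Side Observations and Partial Monitoring.** Kocák, Neu, and Valko (2016) studied regret with noisy side observations. Lattimore (2022) exhibited a continuum of minimax regret exponents in partial monitoring with infinitely many outcomes. Those results concern worst-case regret, whereas ours concern the learning curve of a fixed realizable distribution.

**Borrowed Techniques.** Labels that encode part of the target concept come from Daniely et al. (2011) and Daniely and Shalev-Shwartz (2014). Appendix E combines three standard tools: the category argument behind the uniform boundedness principle, the boosting potential of Freund and Schapire (1997), and importance weighting as in Auer et al. (2002).

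## Appendix B. Notations, Definitions, and Preliminaries

### B.1. Conventions and Known Results

We write $[k]=\{1,\dots,k\}$, and $x|_i$ for the first $i$ entries of a sequence $x$. Measurability conventions follow Hanneke, Shaeiri, and Zhang (2025). In particular, all maps that define a learner are universally measurable.

A learner may use a private random seed and may know $n$. The knowledge of $n$ is inessential for the upper bounds: one can restart on blocks of lengths $1,2,4,\dots$ and use the last completed block.

Consider an infinite rooted tree whose nodes carry instances and whose edges carry labels, with distinct labels on sibling edges. It is *shattered* by $\mathcal C$ if every finite path from the root is consistent with a concept. A shattered tree is a *multiclass Littlestone tree* if every node has two children. It is a *progressive Littlestone tree* if every node at depth $i\ge0$ has $i+2$ children. Natarajan Littlestone trees enter only through Fact 9; see Definition 24 of Hanneke, Shaeiri, and Zhang (2025). A class is *non-degenerate* if two of its concepts agree at one point and differ at another.

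**Fact 9** (Hanneke, Shaeiri, and Zhang, 2025, Theorems 3 and 26–28; item 3 is due to Hanneke, Moran, and Zhang, 2023). *Let $\mathcal C$ be non-degenerate.*

1. *If it has no infinite multiclass Littlestone tree, it is learnable under bandit feedback at rate $e^{-n}$.*
2. *If it has neither an infinite Natarajan Littlestone tree nor an infinite progressive Littlestone tree, it is learnable under bandit feedback at rate $1/n$.*
3. *Under full supervision, it is not learnable faster than $e^{-n}$. It is not learnable faster than $1/n$ if it has an infinite multiclass Littlestone tree. It requires arbitrarily slow rates if it has an infinite Natarajan Littlestone tree.*

All three items hold under every side channel. A learner can ignore the signal, and a fully supervised learner can simulate it.

### B.2. Regular Rates

Fix a regular $R$ with exponent $\alpha$, and put $r=\lceil1/\alpha\rceil$. For $1\le s\le t$ we have $s/t\le R(t)/R(s)\le(s/t)^\alpha$. Hence $R$ is a continuous decreasing bijection from $[1,\infty)$ to $(0,1]$, and
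$$R(n/K)\le KR(n),\qquad R(Kn)\ge R(n)/K\qquad(K,n\ge1).\tag{1}$$
For real $M\ge1$, define
$$N(M)=R^{-1}(1/M),\qquad g(M)=N(M)/M,\qquad G(M)=\lceil g(M)\rceil .$$
Then $g(1)=G(1)=1$. For $1\le M\le M'$, the bounds on $R(t)/R(s)$ give $M'/M\le N(M')/N(M)\le(M'/M)^{1/\alpha}$, and so
$$1\le g(M')/g(M)\le(M'/M)^r.\tag{2}$$
In particular, $g\le G\le2g$. Applying (2) separately when $M\ge1/\epsilon$ and when $M\le1/\epsilon$ gives
$$\frac{\min\{1,M\epsilon\}^r}{G(M)}\le\frac1{g(1/\epsilon)}\qquad(M\ge1,\ 0<\epsilon\le1).\tag{3}$$

### B.3. The Signal Rule

Nothing in this subsection depends on $R$. Let $\mathcal X=\{0,1\}^{\mathbb N}$, with uniform measure $\mu$. We call $x|_i$ the *level-$i$ cell* of $x$.

A *level-$i$ record* $\theta_i$ consists of

- a region $A_i\subseteq\{0,1\}^i$;
- a password $w_i\in[2^i]$;
- an integer $r_i\ge1$ and a tag table $f_i:\{0,1\}^i\times[r_i]\to[2^i]$;
- an index table $\xi_i:\{0,1\}^i\times[2^i]\to\mathbb N$.

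A *chain* is a sequence $\theta=(\theta_1,\dots,\theta_d)$ of records of levels $1,\dots,d$. Its length is $|\theta|=d\ge0$. The countable label space $\mathcal Y$ has three kinds of elements.

- **Ordinary labels** $(\theta,u)$, where $\theta$ is a chain and $u\in\{0,1\}^{|\theta|}$. The *depth* of the label is $|\theta|$.
- **Tag requests** $\mathsf{tag}(i,j)$, where $i,j\ge1$.
- **Opening requests** $\mathsf{open}(i,M,z,L)$, where $i,z\ge1$, $M\in[2^i]$, and $L=(L_1,L_2,\dots)$ is a finite tuple of *lists*. Each list is a subset of $\{0,1\}^i\times[2^i]$ of size at most $M$.

Signals are nonnegative integers, chains, or a blank $\bot$. For a true label $y=(\theta,u)$ of depth $d$, define $\phi(\hat y,y)$ as follows.

- If $\hat y$ is ordinary, the signal is $d$.
- If $\hat y=\mathsf{tag}(i,j)$ with $i\le d$ and $j\le r_i$, the signal is $f_i(u|_i,j)$.
- If $\hat y=\mathsf{open}(i,M,z,L)$ with $i\le d$, the signal is $\theta|_i$ provided that the request is *accepted*. This means that $z=\xi_i(u|_i,M)$, that there are exactly $r_i$ lists, and that each $L_j$ contains a *valid pair*, meaning a pair of the form $(v,f_i(v,j))$.

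In all other cases, including when $y$ is a request, $\phi(\hat y,y)=\bot$.

The noise distribution of $\mathsf{tag}(i,j)$ is uniform on $[2^i]$. For every other prediction, it is the point mass at $\bot$.

### B.4. The Concept Classes

A chain $\theta$ defines a concept by
$$c_\theta(x)=(\theta|_d,\ x|_d),\qquad d=\max\{i\le|\theta|:x|_i\in A_i\},$$
where $\max\varnothing=0$. The following property is immediate:
$$\text{if $\theta$ is a prefix of $\theta'$ and $c_{\theta'}(x)$ has depth at most $|\theta|$, then $c_{\theta'}(x)=c_\theta(x)$.}\tag{4}$$

A record is *admissible* for $R$ if $r_i=r$ and $\xi_i(u,M)\in[G(M)]$ for all $u$ and $M$. Let $\mathcal C_R$ consist of the concepts $c_\theta$ whose records are all admissible. This is a countable class of locally constant functions, so it is measurable.

**Lemma 10.** *The class $\mathcal C_R$ is non-degenerate and has Natarajan dimension one. It has an infinite progressive Littlestone tree, and hence an infinite multiclass Littlestone tree.*

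**Proof.** Suppose that $x,x'$ are Natarajan-shattered, with labels $y_1\neq y_2$ at $x$ and $y_1'\ne y_2'$ at $x'$. By symmetry, assume that $y_1=(\theta,u)$ has the largest depth of the four. The concepts realizing $(y_1,y_1')$ and $(y_1,y_2')$ both have chains extending $\theta$. By (4), $y_1'=c_\theta(x')=y_2'$, a contradiction.

Next, let $x^{(i)}=0^{i-1}10^\infty$ and $A_i=\{0^{i-1}1\}$. Fix admissible tables, and let $w_i$ range over $[i+1]\subseteq[2^i]$. For every resulting chain and every $i\le|\theta|$, we have $c_\theta(x^{(i)})=(\theta|_i,0^{i-1}1)$. Placing $x^{(i)}$ at all nodes of depth $i-1$, and branching on $w_i$, gives an infinite progressive tree. Its first two levels show that the class is non-degenerate and has dimension at least one. ∎

## Appendix C. Lower Bounds

We first record how to pass from bounds on average to one fixed distribution.

**Lemma 11.** *Let $\epsilon_k>0$, and let $Z_k\ge0$ be random variables on one probability space with $\mathbb EZ_k\ge\epsilon_k/2$ and $\mathbb EZ_k^2\le2\epsilon_k^2$. With probability at least $1/32$, we have $Z_k\ge\epsilon_k/4$ for infinitely many $k$.*

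**Proof.** The Paley–Zygmund inequality gives $\mathbb P(Z_k\ge\epsilon_k/4)\ge(\mathbb EZ_k)^2/(4\mathbb EZ_k^2)\ge1/32$. Now use $\mathbb P(\limsup_k E_k)\ge\limsup_k\mathbb P(E_k)$ for these events $E_k$. ∎

### C.1. One Level

Fix a regular $R$ and $\eta\in(0,1)$, and put $B=8(2/\eta)^r$.

A *random level-$i$ record of density $\epsilon$* is drawn by making the following choices independently. Each cell belongs to $A_i$ with probability $\epsilon$. The password and each value of $f_i$, with $r_i=r$, are uniform on $[2^i]$. Each value $\xi_i(u,M)$ is uniform on $[G(M)]$.

**Lemma 12.** *Let $n\ge1$, $\epsilon=R(Bn)$, and $2^i\ge\max\{32(n+1)^2,1/\epsilon\}$. Fix admissible records $\theta_1,\dots,\theta_{i-1}$, and let $\theta_i$ be a random record of density $\epsilon$. Let $X_0,\dots,X_n\sim\mu$ be independent and labeled by $c_\theta$. Every learner trained on $X_1,\dots,X_n$ under $\Phi_\eta$ satisfies*
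$$\mathbb P\big(X_0|_i\in A_i,\ \hat h_n(X_0)\ne c_\theta(X_0)\big)\ge\tfrac34\epsilon .$$

**Proof.** We omit the subscript $i$ from $A,w,f,\xi$. The cells $u_t=X_t|_i$ are pairwise distinct with probability at least $1-\binom{n+1}{2}2^{-i}\ge63/64$. Condition on instances with this property and on the learner's seed. The variables $b_t=\mathbb 1\{u_t\in A\}$ are then independent Bernoulli($\epsilon$) variables. Condition also on $b_0=1$, which has probability $\epsilon$.

*A reference run.* Run the learner a second time with the same randomness and two changes. In rounds with $b_t=1$, the bandit bit always reports a mistake, and the clean signal of a level-$i$ opening request is always $\bot$. Call round $t$ *lucky* if $b_t=1$ and the prediction in the reference run is either

- (a) an ordinary label of depth $i$ whose last record has password $w$; or
- (b) a level-$i$ opening request that the true label would accept.

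If no round is lucky, the two runs coincide, by induction on $t$. In that case the learner is correct at $X_0$ only if the reference output at $X_0$ is a depth-$i$ label with password $w$.

*What the reference run reveals.* Let $V_t$ be the reference feedback before round $t$. It determines the prediction $\hat y_t$. The feedback in round $s$ is a function of $\hat y_s$, $b_s$, and that round's channel noise, with one exception. If $\hat y_s=\mathsf{tag}(i,j)$ with $j\le r$, it also depends on the single value $f(u_s,j)$. Indeed, requests at lower levels involve only the fixed records, and requests at higher levels have clean signal $\bot$. It follows that $(V_t,f)$ is independent of $(w,\xi,b_t)$.

In particular, (a) has probability at most $2^{-i}$ in each round. The same bound holds for the password of the reference output at $X_0$.

*The posterior of the tags.* Fix a possible value of $V_t$. This fixes all earlier predictions, so its probability given $f$ is a product with one factor per round. The factor of round $s$ depends on $f$ only if $\hat y_s=\mathsf{tag}(i,j)$ with $j\le r$ and the signal was some $\sigma\ne\bot$. In that case it equals
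$$\eta2^{-i}+(1-\eta)\,\epsilon\,\mathbb 1\{f(u_s,j)=\sigma\}.$$
Since the cells are distinct, each entry of $f$ occurs in at most one factor. Therefore the entries of $f$ remain independent given $V_t$. An entry that occurs in no factor remains uniform. By Bayes' rule, any other entry takes a specified value with probability at most
$$\frac{\eta2^{-i}+(1-\eta)\epsilon}{\eta+(1-\eta)\epsilon}\le2^{-i}+\frac\epsilon\eta\le\frac{2\epsilon}\eta .$$
The last bound also covers the uniform entries.

*Opening requests.* Suppose that $V_t$ determines the prediction $\mathsf{open}(i,M,z,L)$, with $r$ lists. By a union bound, each list contains a valid pair with conditional probability at most $\min\{1,2M\epsilon/\eta\}$. These events are conditionally independent, because list $j$ involves only the entries $f(\cdot,j)$. Independently of them, $b_t=1$ has probability $\epsilon$, and $z=\xi(u_t,M)$ has probability at most $1/G(M)$. By (3), the conditional probability of (b) is at most
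$$\Big(\frac2\eta\Big)^r\frac{\epsilon\min\{1,M\epsilon\}^r}{G(M)}\le\Big(\frac2\eta\Big)^r\frac{\epsilon}{g(1/\epsilon)}=\frac{(2/\eta)^r}{N(1/\epsilon)}=\frac1{8n}.$$

Summing over rounds, the learner is correct at $X_0$ with conditional probability at most $1/8+(n+1)2^{-i}\le9/64$. Removing the conditioning gives the lower bound $\frac{63}{64}\cdot\frac{55}{64}\,\epsilon\ge\frac34\epsilon$. ∎

### C.2. Infinitely Many Levels

**Theorem 13.** *Let $R$ be regular and $\eta\in(0,1)$. For every learner under $\Phi_\eta$, there is a $\mathcal C_R$-realizable $P$ with marginal $\mu$ such that $\mathcal E_n(P)\ge R(n)/(4B)$ for infinitely many $n$.*

**Proof.** Since $R\to0$, we can choose $n_1<n_2<\cdots$ so that $\epsilon_k=R(Bn_k)$ satisfies
$$(n_k+1)\sum_{l>k}\epsilon_l\le\tfrac14\qquad\text{for all }k.\tag{5}$$
Choose $i_1<i_2<\cdots$ with $2^{i_k}\ge\max\{32(n_k+1)^2,1/\epsilon_k\}$. Draw an infinite sequence $\theta$ of independent records. At level $i_k$, use a random record of density $\epsilon_k$. At every other level, use a fixed admissible record with an empty region. Let $U_k=\{x:x|_{i_k}\in A_{i_k}\}$.

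Since $\sum_k\epsilon_k<\infty$, we have $\sum_k\mu(U_k)<\infty$ for almost every $\theta$. For such $\theta$, almost every $x$ lies in finitely many $U_k$, so the formula in Section B.4 defines $c_\theta(x)$. Let $P_\theta$ be the law of $(X,c_\theta(X))$ for $X\sim\mu$. It is realizable, because $c_{\theta|_{i_k}}$ has error at most $\sum_{l>k}\mu(U_l)\to0$.

Train the learner for $n_k$ rounds on $P_\theta$, and define
$$Z_k=\mathbb P\big(X_0\in U_k,\ \hat h_{n_k}(X_0)\ne c_\theta(X_0)\ \big|\ \theta\big).$$
Then $Z_k\le\mathcal E_{n_k}(P_\theta)$ and $Z_k\le\mu(U_k)$. The second inequality gives
$$\mathbb EZ_k^2\le\epsilon_k^2+\epsilon_k2^{-i_k}\le2\epsilon_k^2.$$

Couple this experiment with the one labeled by $c_{\theta|_{i_k}}$, using the same instances, seed, and noise. They coincide unless one of $X_0,\dots,X_{n_k}$ lies in some $U_l$ with $l>k$. The records are independent, so by (5) the probability that this happens and $X_0\in U_k$ is at most $\epsilon_k/4$. Lemma 12, applied conditionally on the earlier records, now gives $\mathbb EZ_k\ge\frac34\epsilon_k-\frac14\epsilon_k=\epsilon_k/2$.

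By Lemma 11, there is a $\theta$ for which $P_\theta$ is defined and $\mathcal E_{n_k}(P_\theta)\ge\epsilon_k/4$ infinitely often. Finally, $\epsilon_k\ge R(n_k)/B$ by (1). ∎

### C.3. Finite Signal Sets

**Proof of Theorem 5.** Fix a learner and any rate function $R$. Choose $n_1<n_2<\cdots$ so that $\epsilon_k=R(n_k)$ satisfies (5) and $\sum_k\epsilon_k\le1$. Choose depths $i_1<i_2<\cdots$ with $i_k\ge3(2|\mathcal S|)^{n_k}$.

Draw a path down the progressive tree by choosing children uniformly. Each depth gives an example, consisting of the node's instance and the label of the chosen edge. Let $P$ give mass $\epsilon_k$ to the example at depth $i_k$, and the remaining mass to the example at depth zero. Since the tree is shattered, $P$ is realizable.

Generate examples by drawing their depths independently of the path. With probability at least $\frac34\epsilon_k$, the test example has depth $i_k$ and none of the $n_k$ training examples is deeper. Condition on such depths, on the seed, and on the path up to its node at depth $i_k$. All instances are now fixed, and the test label is uniform over $i_k+2$ values.

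The learner's answer is a function of the feedback sequence, so it has at most $(2|\mathcal S|)^{n_k}$ possible values. It is therefore correct with probability at most $1/3$.

Let $Z_k$ be the probability, given the path, that the test example has depth $i_k$ and is misclassified. We have shown that $\mathbb EZ_k\ge\epsilon_k/2$, and clearly $Z_k\le\epsilon_k$. Lemma 11 gives a path for which $\mathcal E_{n_k}(P)\ge R(n_k)/4$ infinitely often. This proves the first statement. Together with Fact 9, it gives the second. ∎

## Appendix D. The Matching Upper Bound

Fix a regular $R$ and a $\mathcal C_R$-realizable $P$, and let $(X,Y)\sim P$.

**Lemma 14.** *Almost surely $Y$ is ordinary. Write $D$ for its depth and $q(i)=\mathbb P(D\ge i)$. There is a finite or infinite sequence $\theta^P$ of admissible records such that $Y=(\theta^P|_D,X|_D)$ almost surely. Every finite prefix $\theta$ of $\theta^P$ satisfies $\mathrm{er}_P(c_\theta)\le q(|\theta|+1)$.*

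**Proof.** Take any two labels of positive probability. Every concept $c_{\theta'}$ with sufficiently small error takes both as values. So both are ordinary, and their chains are prefixes of $\theta'$. The chains of all labels of positive probability are thus nested, and we let $\theta^P$ be their union.

An example $(x,(\theta,u))$ with $u\ne x|_{|\theta|}$ is misclassified by every concept. Such examples have probability zero, which gives the formula for $Y$.

If $\theta$ is a finite prefix of $\theta^P$, then every $c_{\theta'}$ with sufficiently small error has $\theta'$ extending $\theta$. By (4), $\mathrm{er}_P(c_\theta)\le\mathrm{er}_P(c_{\theta'})+q(|\theta|+1)$. Let $\mathrm{er}_P(c_{\theta'})$ tend to zero. ∎

Let $\eta\in(0,1)$ and $\lambda=1-\eta$. For an integer $M\ge1$, a *trial at scale $M$* runs as follows on fresh examples.

1. Predict the depth-zero label for $M$ rounds. Let $I$ be the largest depth signaled, with $I=0$ if all signals are blank. If $I=0$, return the empty chain.
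2. Put $M'=\min\{M,2^I\}$. If $M\le2^I$, then for each $j\in[r]$ predict $\mathsf{tag}(I,j)$ for $M$ rounds, and let $L_j$ collect the pairs $(x_t|_I,s_t)$ with $s_t\neq\bot$. If $M>2^I$, set every $L_j=\{0^I\}\times[2^I]$.
3. For $MG(M)$ rounds, predict $\mathsf{open}(I,M',z,L)$, where $z$ is drawn afresh and uniformly from $[G(M')]$. Return the signaled chain if there is one, and the empty chain otherwise.

The trial uses at most $(r+1)M+MG(M)\le(r+3)N(M)$ rounds. Noise on opening requests produces only blanks, so the returned chain is almost surely a prefix of $\theta^P$.

**Lemma 15.** *With probability at least $p=(\lambda/4)(\lambda^2/8)^{r+1}$, the returned chain $\theta$ satisfies $q(|\theta|+1)<1/M$.*

**Proof.** We use $1-e^{-x}\ge x/2$ for $x\in[0,1]$. Let $i^*$ be the largest $i$ with $q(i)\ge1/M$. Then
$$\mathbb P(I<i^*)\le(1-\lambda/M)^M\le1-\lambda/2.$$
Since $q$ is the tail function of $D$, we have $\mathbb P(q(D)<t)\le t$ for all $t>0$. A union bound over the rounds of step 1 gives $\mathbb P(q(I)<\lambda/(4M))\le\lambda/4$. Thus, with probability at least $\lambda/4$,
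$$I\ge i^*\qquad\text{and}\qquad q(I)\ge\lambda/(4M).$$
Condition on such a value of $I$. Then $q(I+1)<1/M$, so it suffices to return $\theta^P|_I$. This is automatic when $I=0$.

Suppose that $I\ge1$. If $M>2^I$, every list contains a valid pair. Otherwise, each round of step 2 has $D\ge I$ and an uncorrupted signal with probability at least $\lambda^2/(4M)$, and such a round contributes a valid pair. The $r$ lists therefore contain valid pairs independently, each with probability at least $1-e^{-\lambda^2/4}\ge\lambda^2/8$.

Given such lists, each round of step 3 returns $\theta^P|_I$ with probability
$$\frac{\lambda q(I)}{G(M')}\ge\frac{\lambda^2}{4MG(M)}.$$
At least one round does so with probability at least $\lambda^2/8$. Multiplying the bounds proves the lemma. ∎

**Theorem 16.** *For $\eta\in(0,1)$, there are a constant $K$, depending only on $r$ and $\eta$, and a learner with the following property. For every $\mathcal C_R$-realizable $P$, it outputs $c_{\hat\theta}$ for a prefix $\hat\theta$ of $\theta^P$, and*
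$$\mathcal E_n(P)\le\mathbb E\,q(|\hat\theta|+1)\le4KR(n)\qquad\text{for all }n\ge1 .$$
*For $\eta=0$, the same holds with $1/n$ in place of $R(n)$.*

**Proof.** Choose an integer $\kappa$ with $(1-p)^\kappa\le1/4$, and put $K=4\kappa(r+3)$. If $n<K$, take $\hat\theta$ empty. The bound then holds because $R(n)\ge1/n$.

Otherwise, let $\ell\ge0$ be the largest integer with $KN(2^\ell)\le n$. For each $s=0,\dots,\ell$, run $\kappa(s+1)$ trials at scale $2^{\ell-s}$. Let $\hat\theta$ be the longest chain returned. By (2), $N(2^{\ell-s})\le2^{-s}N(2^\ell)$, so the number of rounds is at most
$$\kappa(r+3)N(2^\ell)\sum_{s\ge0}(s+1)2^{-s}=KN(2^\ell)\le n .$$

Put $T=q(|\hat\theta|+1)$, which bounds the error by Lemma 14. Lemma 15 gives $\mathbb P(T\ge2^{s-\ell})\le4^{-(s+1)}$ for $0\le s\le\ell$. Hence
$$\mathbb ET\le2^{-\ell}+\sum_{s=0}^{\ell}2^{s+1-\ell}\,4^{-(s+1)}\le2^{1-\ell}.$$
By the maximality of $\ell$ and (1), $2^{-\ell-1}=R(N(2^{\ell+1}))\le R(n/K)\le KR(n)$. This proves the bound.

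For $\eta=0$, modify the trial. In step 2, always collect tags, and keep just one pair from each nonempty list. Every collected pair is valid, since there is no noise. In step 3, predict $\mathsf{open}(I,1,1,L)$ for $M$ rounds. The index test always passes, since $G(1)=1$. The proof of Lemma 15 applies with $\lambda=1$, and the trial now costs at most $(r+2)M$ rounds. The argument above then applies with $N(M)$ replaced by $M$ and $R(n)$ by $1/n$. ∎

**Proof of Theorem 3.** Lemma 10 gives the dimension. For $\eta\in(0,1)$, combine Theorems 13 and 16. For $\eta=0$, Theorem 16 gives the upper bound, and Lemma 10 with Fact 9 gives the lower bound. For $\eta=1$, the learner can generate the signals itself, so the channel is equivalent to a constant one. Lemma 10 and Theorem 5 then give arbitrarily slow rates. ∎

**Proof of Proposition 8.** For each integer $r\ge1$, let $\mathcal C^{(r)}$ be the class for $R(n)=n^{-1/r}$, constructed with $\alpha=1/r$. Let $\mathcal C=\bigcup_r\mathcal C^{(r)}$. Given $\alpha>0$, Theorem 13 applied to any $r>1/\alpha$ shows that $\mathcal C$ is not learnable at rate $n^{-\alpha}$.

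Now let $P$ be $\mathcal C$-realizable. If some label of positive depth has positive probability, its first record specifies a value of $r$. All concepts with sufficiently small error then belong to $\mathcal C^{(r)}$. Otherwise, the concept of the empty chain has zero error. In both cases, $P$ is realizable by a single $\mathcal C^{(r)}$.

For each $r'$ with $r'(r'+1)\le n$, run the learner of Theorem 16 for $\mathcal C^{(r')}$ on a separate block of $\lfloor n/(r'(r'+1))\rfloor$ rounds. Output the concept of the longest chain returned. Every returned chain is a prefix of $\theta^P$, even when $r'\ne r$. Lemma 14 and the guarantee for $r'=r$ give $\mathcal E_n(P)=O(n^{-1/r})$. ∎

## Appendix E. The Polynomial Upper Bound

In this appendix the instance is arbitrary.

**Lemma 17.** *Suppose that a learner $\mathbf A$ and a rate function $R$ satisfy the following: for each realizable $Q$, we have $\mathcal E_n(Q)\le R(n)$ for all sufficiently large $n$. Then for every realizable $P$ there are an integer $m\ge1$ and $\Lambda\ge1$ with this property. If $K\ge1$ and $Q$ is a distribution with $dQ/dP\le K$, then the output $h$ of an $m$-round run of $\mathbf A$ on data from $P$ satisfies*
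$$\mathbb P\big(\mathrm{er}_Q(h)\le1/9\big)\ge\tfrac12(\Lambda K)^{-m}.$$

**Proof.** Let $\mathcal M$ be the set of distributions absolutely continuous with respect to $P$, with the $L^1(P)$ distance between their densities. This is a complete metric space. Every $Q\in\mathcal M$ is realizable, since $\mathrm{er}_P(c_j)\to0$ implies $\mathrm{er}_Q(c_j)\to0$.

Represent the learner's seed and the channel's randomness by a variable $\omega$ that is independent of the data and has a fixed law. Then $\mathcal E_n(Q)$ is the integral of one fixed $[0,1]$-valued function against $Q^{n+1}$. It is therefore continuous in $Q\in\mathcal M$. The sets
$$F_k=\{Q\in\mathcal M:\mathcal E_n(Q)\le R(n)\text{ for all }n\ge k\}$$
are closed and cover $\mathcal M$. By the Baire category theorem, some $F_k$ has nonempty interior.

Bounded densities are dense in $\mathcal M$. So there are $Q_0$ with density at most some $\Lambda\ge1$, and $\rho\in(0,1)$, such that $F_k$ contains the closed ball of radius $2\rho$ about $Q_0$. Choose $m\ge k$ with $R(m)\le\rho/18$.

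Given $Q$, put $Q'=(1-\rho)Q_0+\rho Q$, which lies in $F_k$. Since $\mathrm{er}_Q\le\mathrm{er}_{Q'}/\rho$, an $m$-round run on $Q'$ has $\mathbb E[\mathrm{er}_Q(h)]\le1/18$. By Markov's inequality, it has $\mathrm{er}_Q(h)\le1/9$ with probability at least $1/2$.

Finally, $dQ'/dP\le\Lambda K$. The joint law of the $m$ examples and $\omega$ under $Q'$ is thus at most $(\Lambda K)^m$ times their joint law under $P$. This gives the claimed probability. ∎

**Proof of Theorem 4.** Suppose that the instance does not require arbitrarily slow rates. Negating Definition 1, and taking $C=c=1$, gives $\mathbf A$ and $R$ as in Lemma 17. We construct a polynomial learner that does not know $m$ or $\Lambda$.

*The learner.* For $n\ge2$, let $k=\lfloor(n/2)^{1/8}\rfloor$.

1. For each $(a,j)\in[k]^2$, run $\mathbf A$ independently on $a$ fresh rounds, obtaining $h_{a,j}$.
2. For each $a\in[k]$ and each nonempty $J\subseteq[k]$, form the plurality vote of $(h_{a,j})_{j\in J}$, breaking ties by a fixed order on $\mathcal Y$. These at most $k2^k$ votes are the *candidates*.
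3. Let $H(x)=\{h_{a,j}(x):a,j\in[k]\}$. For $k^8$ fresh rounds, predict uniformly from $H(x_t)$. Output a candidate $v$ that maximizes
$$\widehat S(v)=k^{-8}\sum_t|H(x_t)|\;\mathbb 1\{\hat y_t=v(x_t)\}\;\mathbb 1\{\hat y_t=y_t\}.$$

The score is computable from the bandit bits. The learner uses at most $k^3+k^8\le n$ rounds.

*Selection.* Every candidate satisfies $v(x)\in H(x)$. Given step 1, the summands are therefore independent, lie in $[0,k^2]$, and have mean $1-\mathrm{er}_P(v)$. By Hoeffding's inequality, all scores are within $1/k$ of their means except with probability at most $2k2^ke^{-2k^2}$. Hence
$$\mathcal E_n(P)\le\mathbb E\Big[\min_v\mathrm{er}_P(v)\Big]+O(1/k).\tag{6}$$

*A good candidate exists.* Fix a realizable $P$, and take $m,\Lambda$ from Lemma 17. Let $k$ be large enough that $k\ge m$ and $\ell=\lfloor(\log_4k)/(2m)\rfloor\ge1$. Take $\ell$ disjoint groups of indices in $[k]$, each of size $\lfloor k/\ell\rfloor$.

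Set $W_0\equiv1$. For $t=1,\dots,\ell$, let $Q_t$ have density $W_{t-1}/\int W_{t-1}\,dP$ with respect to $P$. Choose the first index $j_t$ in group $t$ with $\mathrm{er}_{Q_t}(h_{m,j_t})\le1/9$, and declare failure if there is none. Then put
$$W_t(x,y)=W_{t-1}(x,y)\cdot4^{\mathbb 1\{h_{m,j_t}(x)\ne y\}}.$$

Since $1\le W_{t-1}\le4^\ell$, the density of $Q_t$ is at most $4^\ell$. Moreover, $Q_t$ depends only on the earlier groups. Conditionally on those groups, Lemma 17 shows that the indices in group $t$ qualify independently, each with probability at least
$$\tfrac12(\Lambda4^\ell)^{-m}\ge\tfrac12\Lambda^{-m}k^{-1/2}.$$
The probability of any failure is therefore at most
$$\ell\exp\!\big(-\tfrac12\Lambda^{-m}k^{-1/2}\lfloor k/\ell\rfloor\big)=O(1/k).$$

If there is no failure, each step multiplies $\int W\,dP$ by at most $1+3/9$. Thus $\int W_\ell\,dP\le(4/3)^\ell$. Wherever the plurality vote of $h_{m,j_1},\dots,h_{m,j_\ell}$ is wrong, at least half of the voters are wrong, and so $W_\ell\ge2^\ell$. By Markov's inequality, this candidate has error at most
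$$(2/3)^\ell\le\tfrac32k^{-\gamma},\qquad\gamma=\frac{\log_4(3/2)}{2m}<1 .$$
Together with (6), this gives $\mathcal E_n(P)=O(n^{-\gamma/8})$, with constants depending on $P$. The instance is polynomially learnable.

*The remaining statements.* A polynomial learner has $\mathcal E_n(P)=o(R'(cn))$ for all $c>0$, where $R'(n)=1/\ln(e+n)$. Hence the two alternatives exclude each other. Similarly, a learner that achieves a rate $R$ has $\mathcal E_n(P)=o(R'(cn))$ for all $c>0$, where $R'(n)=\sqrt{R(\sqrt n)}$. Such an instance does not require arbitrarily slow rates, so it is polynomially learnable. ∎
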